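# Even Holes and Constraint Nondegeneracy of Correlation Matrices with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal C_G$ be the set of correlation matrices that vanish on the edges of a graph $G$. A theorem of Qi implies that constraint nondegeneracy holds throughout $\mathcal C_G$ when $G$ is chordal. We show that it fails at some point of $\mathcal C_G$ whenever $G$ has an even hole, and we prove the converse for graphs with no star cutset and for graphs with no pyramid. More generally, nondegeneracy holds for every even-hole-free graph built from even-hole-free graphs of these two kinds by clique-sums and 2-joins, followed by substitution of cliques for vertices. Positive semidefiniteness is essential: one such graph has a degenerate complex completion. The converse for arbitrary graphs remains open.

**Key words:** Even-hole-free graph, constraint nondegeneracy, matrix completion, semidefinite programming.

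**AMS subject classifications.** 90C22, 15A83, 05C50, 05C75

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices. In the positive semidefinite completion problem, the diagonal of a symmetric matrix and its entries on $E$ are given. Grone et al. [6] proved that all data that are positive definite on the cliques have a positive definite completion exactly when $G$ is chordal. Qi [10] showed that chordality is also equivalent to constraint nondegeneracy at all positive semidefinite completions of all such data. Nondegeneracy is the constraint qualification behind the stability theory of semidefinite programming (SDP) [1, 13].

Qi's theorem leaves open what happens for given data on a nonchordal graph. We study this question for the data of the identity matrix, whose completions form the set
$$\mathcal C_G:=\{X\succeq0\mid X_{ii}=1\ (i\in V),\ X_{ij}=0\ (ij\in E)\}.\tag{1}$$
Its members are the correlation matrices with prescribed zeros. Equivalently, they are the Gram matrices of unit vectors that are orthogonal along the edges.

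The answer depends on parity. A *hole* is an induced cycle of length at least four, and it is *even* or *odd* according to its length. A *pyramid* is an induced subgraph consisting of a triangle and three paths joining its vertices to a further vertex, the *apex*. The paths meet only at the apex, and at most one has length one. The pyramid is *long* if none has length one. A *star cutset* is a cutset consisting of a vertex and some of its neighbours. We prove the following.

> *If $G$ has no star cutset, or has no pyramid, then constraint nondegeneracy holds at every point of $\mathcal C_G$ if and only if $G$ has no even hole.*

The main result, Theorem 4.5, also covers the even-hole-free graphs assembled from these by clique-sums and 2-joins. These may contain both pyramids and star cutsets. We conjecture that the equivalence holds for all graphs, but we have not proved this.

Both classes are central in the theory of even-hole-free graphs [4, 14]. The pyramid-free class contains the chordal graphs, and also $K_4$-free graphs of arbitrarily large treewidth [12].

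Sekiguchi and Tanigawa [11] determine the Zariski closure of the set of data with a degenerate complex completion, for clique-sums of complete graphs and $K_4$-minor-free graphs. Nondegeneracy in (1) is also a form of the Strong Arnold Property; see [8]. Lin [9] gives sufficient conditions for that property, including a rule for odd cycles. Odd cycles appear as well in Kapon's work [7] on the smoothness of varieties of orthogonal vectors. Our result for graphs with pyramids has no complex analogue, as Example 4.7 shows.

Section 2 expresses nondegeneracy in terms of stresses. Section 3 treats graphs without pyramids, using a triangular congruence that moves a stress onto a bipartite subgraph. It also proves a conservation law, which Section 4 combines with a positivity argument to reach graphs with pyramids. Section 5 gives the consequences for stability, and Section 6 concludes.

**Notation:** A *path* is always an induced path, and its length is its number of edges. For $D\subseteq V$, $N(D)$ is the set of vertices outside $D$ with a neighbour in $D$, and $N[D]:=D\cup N(D)$. Two sets are *anticomplete* if they are disjoint and no edge joins them. Vertices $i,j$ are *twins* if $N[i]=N[j]$. A *blow-up* of $G$ replaces each vertex by a possibly empty clique of twins. A *theta* is an induced subgraph formed by three internally disjoint paths between two nonadjacent vertices. A *prism* is an induced subgraph formed by two disjoint triangles joined by three disjoint paths. Each contains an even hole, because two of its three paths have the same parity.

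## 2 Constraint Nondegeneracy and Stresses

A positive semidefinite completion $X$ is constraint nondegenerate if and only if there is no symmetric $Z\ne0$, supported on the diagonal and on $E$, with $XZ=0$. See [1, Thm. 6] and [10, Eq. (19)].

If $X\in\mathcal C_G$, then $(XZ)_{ii}=Z_{ii}$, so such a $Z$ has zero diagonal. Write $X_{ij}=\langle u_i,u_j\rangle$. A *stress* is a symmetric matrix $Z$ supported on $E$ such that
$$\sum_j Z_{ij}u_j=0\quad\text{for all }i\in V.\tag{2}$$
Thus $X$ is nondegenerate exactly when its only stress is zero.

**Proposition 2.1** *If $G$ has an even hole, then some $X\in\mathcal C_G$ is degenerate.*

**Proof.** Assign the coordinate vectors $e_1,e_2$ alternately around the hole, and give each other vertex a new coordinate vector. Let $Z$ take the values $1,-1$ alternately on the edges of the hole and vanish elsewhere. Then (2) holds. □

To cut graphs into pieces we need subspaces in place of vectors. A *system* on $G$ consists of:

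- subspaces $V_i\subseteq\mathbb R^d$, with orthogonal projections $P_i$, such that $V_i\perp V_j$ for $ij\in E$;
- matrices $M_{ij}=M_{ji}^T=P_iM_{ij}P_j$ for $ij\in E$.

Put $M_i:=\sum_jM_{ij}$. The system is *balanced at $i$* if $M_i=0$. We always have
$$P_iM_i=M_i,\qquad M_iP_i=0,\qquad \sum_iM_i\ \text{ is symmetric}.\tag{3}$$
In particular, a system balanced at all vertices but one is balanced at that vertex too.

A stress gives the balanced system $M_{ij}=Z_{ij}u_iu_j^T$. Conversely, choosing orthonormal bases of the $V_i$ turns a system into unit vectors and a matrix $Z$ on a blow-up of $G$. Balance then becomes (2).

**Definition 2.2** *A graph $G$ is **stress-free** if every system balanced at all vertices has all $M_{ij}=0$. It is **conservative** if the following holds whenever a vertex $v$ has exactly two neighbours $s,t$ and they are nonadjacent: every system on $G-v$ that is balanced outside $\{s,t\}$ satisfies $M_s=M_t^T$. It is **good** if it has both properties.*

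Induced subgraphs of stress-free graphs are stress-free.

**Lemma 2.3** *If $G'$ is a blow-up of a stress-free graph $G$, then every $X\in\mathcal C_{G'}$ is nondegenerate.*

**Proof.** Let $Z$ be a stress. For twins $i,j$, the inner product of (2) with $u_j$ gives $Z_{ij}=0$. Summing $Z_{ij}u_iu_j^T$ over each pair of substituted cliques therefore gives a balanced system on $G$. This system vanishes. The vectors of each clique are orthonormal, so $Z=0$. □

**Lemma 2.4** *Suppose a system is balanced on $D$ and $N(D)$ is a clique. Then its matrices on the edges meeting $D$ extend to a system on $G[N[D]]$ that has the same subspaces and is balanced everywhere.*

**Proof.** Let $Y$ be the sum of the $M_{ij}$ over ordered adjacent pairs meeting $D$. It is symmetric and equals $\sum_{k\in N(D)}\sum_{j\in D}M_{kj}$. Hence $P_kY=\sum_{j\in D}M_{kj}$ and $P_kYP_k=0$ for $k\in N(D)$. Also $Y=\sum_{k\in N(D)}P_kY=\sum_{k\in N(D)}YP_k$. Assign $-P_kYP_l$ to each edge $kl$ of $N(D)$. □

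## 3 Graphs without Pyramids

Throughout this section $G$ has no even hole and no pyramid. The following facts use only the absence of even holes.

**(F1)** If $p,q$ are nonadjacent neighbours of $z$, then every $p$–$q$ path with interior outside $N[z]$ is odd.

**(F2)** If a vertex outside a hole has a positive even number of neighbours on it, then it has exactly two, and they are adjacent. Otherwise (F1) would cut the hole into an even number of odd arcs.

**(F3)** Let $xy\in E$, $p\in N(x)\setminus N[y]$ and $q\in N(y)\setminus N[x]$. Then $p,q$ are nonadjacent, and every $p$–$q$ path with interior outside $N[x]\cup N[y]$ is even.

**Lemma 3.1**

*(a) Let $xy$ be an edge of a hole $\Theta$. Let $s\neq s'$ be the ends of a path that is disjoint from $\Theta$ and has interior anticomplete to $\Theta$. Suppose both have neighbours on $\Theta$, those of $s$ lying in $\{x,y\}$ and those of $s'$ outside $\{x,y\}$. Then each has exactly one neighbour on $\Theta$, and these neighbours are adjacent.*

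*(b) If two adjacent vertices outside a hole both have neighbours on it, then they have a common neighbour on it.*

*(c) There is no connected set $F$, disjoint from a triangle, in which each vertex of the triangle has exactly one neighbour, these three neighbours being distinct.*

**Proof.** (a) On $\Theta$, the vertex $s'$ has one neighbour, exactly two adjacent neighbours, or two nonadjacent neighbours. In the last case use its first and last neighbours on $\Theta-\{x,y\}$. If $s$ has two neighbours, the three cases give a pyramid, a prism and a pyramid. If $s$ has one, they give a theta, a pyramid and a theta, apart from the stated exception.

(b) Suppose the vertices $x,y$ have no common neighbour on the hole. Their neighbours cut it into arcs. An arc between two neighbours of the same vertex is odd by (F1). The other arcs are even by (F3), and there is an even number of them. So $x$ and $y$ together have an odd number of neighbours on the hole. By (F2) we may assume that $y$ has two adjacent neighbours and $x$ has an odd number. The triangle at $y$ then belongs to a pyramid. Its apex is the neighbour of $x$ if there is only one, and is $x$ otherwise.

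(c) Let the triangle be $xyw$. A path in $F$ between the neighbours of $x$ and $y$ forms a hole with $xy$. If the neighbour of $w$ lies on this hole, it is the apex of a pyramid. Otherwise, follow a shortest path from $w$ through $F$ until it first has a neighbour on the hole other than $x,y$. This contradicts (a). □

We next use the minimal separators contained in neighbourhoods. Fix a vertex $\rho$, the *root*. For $z\notin N[\rho]$, let $D_z$ be the component of $G-N[z]$ containing $\rho$, and define
$$O_z:=N(D_z)\subseteq N(z),\qquad I_z:=V\setminus(N[D_z]\cup\{z\}).$$
In every even-hole-free graph,
$$j\in I_z\ \Longrightarrow\ D_z\subseteq D_j,\tag{4}$$
$$\text{a path between nonadjacent vertices of }O_z\text{ with interior in }I_z\text{ is even.}\tag{5}$$
Statement (4) is immediate. For (5), close the path to a hole by a path through $D_z$, which is odd by (F1).

An edge $ij$ of $G-N[\rho]$ is *outer* if $i\in O_j$ and $j\in O_i$. Otherwise it is *inner*.

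Let $xy$ be an edge of $G-N[\rho]$, and let $B$ be the component of $G-(N[x]\cup N[y])$ containing $\rho$. For $w\in N[D_x]\setminus N[B]$, a *route of $w$ in $D_x$* is a path from $w$ to $N(B)$ whose interior avoids $N[B]$ and whose vertices other than $w$ lie in $D_x$. A route exists because $B\subseteq D_x$. Its last vertex is adjacent to $y$ and not to $x$. Routes in $D_y$ are defined in the same way.

**Lemma 3.2**

*(a) No path from $N(B)\setminus N(x)$ to $N(B)\setminus N(y)$ has interior disjoint from $N[B]\cup(N[x]\cap N[y])$.*

*(b) $D_x\cap D_y=B$.*

*(c) Let $w\in(O_x\cap O_y)\setminus N[B]$ have routes $P$ in $D_x$ and $P'$ in $D_y$. Then $P-w$ and $P'-w$ are anticomplete. One of $P,P'$ has length one, and the other is even.*

**Proof.** Closing a path as in (a) through $B$ gives a hole that contradicts Lemma 3.1(b). If $w\in(D_x\cap D_y)\setminus B$, then $w\notin N[B]$, and the union of its two routes contains a path forbidden by (a). This proves (b).

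The first assertion of (c) also follows from (a). Hence $P$, $P'$ and a path through $B$ form a hole. The last path is even by (F3), so $P$ and $P'$ have different parities. If $P$ has length at least two, then the rest of the hole is odd by (F1) applied to $y$, so $P$ is even. The same holds for $P'$. □

**Lemma 3.3** *Let $\Gamma$ be a triangle or a hole of $G-N[\rho]$ all of whose edges are outer. Let $R$ be the component of $G-N[\Gamma]$ containing $\rho$. Then $\Gamma$ is a hole, $N(R)$ is a clique, and every vertex of $N(R)$ has at least three neighbours on $\Gamma$.*

**Proof.** *Step 1: $\Gamma$ is not a triangle.* Suppose $\Gamma=xyw$. Call a vertex of $\Gamma$ *exposed* if it is the only neighbour in $\Gamma$ of some vertex of $N(R)$. By Lemma 3.1(c), we may assume that $w$ is not exposed. Then $B=R$ for the edge $xy$. By Lemma 3.2(c) and symmetry, $w$ has a route $wy_0$ in $D_x$ and an even route $P'$ in $D_y$. Let $x_0$ be the last vertex of $P'$.

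Suppose $y$ is exposed by $y_1\in N(R)$. By Lemma 3.2(a), $y_1$ has no neighbour in $P'-w$. An $x_0$–$y_1$ path through $R$ is even by (F3). Together with $P'$ and $y_1yw$ it forms an even hole.

So $y$ is not exposed, and $B=R$ for the edge $xw$ as well. Now $yy_0$ is a route of $y$ in $D_x$. Let $P''$ be a route of $y$ in $D_w$, ending at $x_1$. By Lemma 3.2(c), $y_0$ has no neighbour in $P'-w$ or $P''-y$.

Let $Q$ be an $x_0$–$x_1$ path with interior in $R$, possibly of length zero or one. If $y_0$ had a neighbour on $Q$, then $Q$ and $x$ would form a hole on which $w$ and $y_0$ violate Lemma 3.1(b). So it has none. Let $F$ consist of $P'-w$, $P''-y$, $Q$, and the interior of a shortest path from $y_0$ to $Q$ through $R$. Then $F$ and the triangle $wyy_0$ contradict Lemma 3.1(c).

*Step 2: each vertex of $N(R)$ has at least three neighbours on $\Gamma$.* For $x\in\Gamma$, the path $\Gamma-x$ is odd and its ends lie in $O_x$. By (5), $\Gamma\setminus N[x]\subseteq D_x$.

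For each edge $xy$ of $\Gamma$, Lemma 3.2(b) now gives a path from $\rho$ to $\Gamma$ avoiding $N[x]\cup N[y]$. Its first vertex outside $R$ lies in $N(R)$ and is adjacent to neither $x$ nor $y$.

By Lemma 3.1(a) and (F2), no vertex of $N(R)$ therefore has an even number of neighbours on $\Gamma$. Suppose one has the single neighbour $x$. Apply Lemma 3.1(a) to both edges of $\Gamma$ at $x$. Each of the two neighbours of $x$ on $\Gamma$ is then the single neighbour of some vertex of $N(R)$. Those two vertices of $N(R)$ contradict Lemma 3.1(a). Thus each vertex of $N(R)$ has an odd number, at least three, of neighbours on $\Gamma$.

*Step 3: $N(R)$ is a clique.* Suppose $s,s'\in N(R)$ are nonadjacent, and join them by a path $Q$ through $R$. Every $s$–$s'$ path with interior in $\Gamma$ forms a hole with $Q$, so all these paths have the same parity.

Suppose $s,s'$ have no common neighbour on $\Gamma$. Their neighbours cut $\Gamma$ into an even number of arcs. An even number of these join a neighbour of $s$ to a neighbour of $s'$, and these have the same parity. The remaining arcs are odd. Then $\Gamma$ is even, which is impossible.

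So the common neighbours on $\Gamma$ form a nonempty clique $C$. Choose $c\in C$, and choose a minimal subpath $P$ of $\Gamma-C$ from a neighbour of $s$ to a neighbour of $s'$. Comparison with $scs'$ shows that $P$ is even. The even cycle $csPs'c$ must have a chord, which joins $c$ to an end of $P$. If both ends are adjacent to $c$, then $P=\Gamma-c$ and $s$ has only two neighbours on $\Gamma$. If exactly one is, then $P$, $Q$ and $c$ form a pyramid. Both cases are impossible. □

Now let $v$ be a vertex whose neighbourhood is partitioned into two cliques $K,L$. Let $K'\subseteq K$ and $L'\subseteq L$ be nonempty and anticomplete, and put
$$U:=V\setminus N[v],\qquad W:=U\cup K'\cup L'.$$
Form $\widehat G$ by replacing $v$ with a path $v_K\,r\,v_L$, joining $v_K$ to $K$ and $v_L$ to $L$. A hole through a new vertex contains all three. It either has length five or comes from a hole through $v$ by adding two edges. Hence $\widehat G$ has no even hole, although it may have pyramids.

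In the next two lemmas, $D_z,O_z,I_z$ and the terms inner and outer refer to $\widehat G$ with root $r$. The definitions give the following comparison with $G$.

**(R)** The set $O_z\cap(V\setminus\{v\})$ is unchanged if it is computed in $G$ with a root $\rho\notin N[z]$, provided that $z\in U$ and $\rho\in N[v]$, or $z\in K'$ and $\rho\in L'$, or $z\in L'$ and $\rho\in K'$.

Both lemmas make two assumptions.

**(H1)** There is no nonempty $D\subseteq U$ such that $N(D)$ is a clique (possibly empty).

**(H2)** Every edge within $K'$ or within $L'$ is inner.

**Lemma 3.4** *Under (H1) and (H2), there is a partition $W=W_0\cup W_1$ with $K'\subseteq W_0$ and $L'\subseteq W_1$ such that every outer edge within $W$ joins $W_0$ to $W_1$.*

**Proof.** Let $\Lambda$ consist of the outer edges within $W$, the path $v_Krv_L$, and the edges from $v_K$ to $K'$ and from $v_L$ to $L'$. Give $v_Kr$ weight zero and all other edges weight one. It suffices to show that every cycle of $\Lambda$ has even weight. Suppose $\Gamma$ is a shortest cycle of odd weight. Its chords in $\widehat G$ do not belong to $\Lambda$, so they are inner edges within $W$.

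*Step 1: $\Gamma$ has a chord.* Suppose not. A hole through $r$ has even weight, and (H2) excludes triangles through $v_K$ or $v_L$. So $\Gamma\subseteq W$.

If $\Gamma\subseteq U$, apply Lemma 3.3 in $G$ with root $v$, using (R). The component of $G-N(R)$ containing $\Gamma$ violates (H1). If $\Gamma$ meets both $K'$ and $L'$, then by (F2) the vertex $v$ has three neighbours on it, and they give a pyramid.

By symmetry, it remains to consider the case where $\Gamma$ meets $L'$ but not $K'$. Take $a\in K'$. It has no neighbour on $\Gamma$, by (F3) if $\Gamma$ is a triangle and by Lemma 3.1(b) if it is a hole. Apply Lemma 3.3 with root $a$, again using (R). Then $v\in N(R)$ has at most two neighbours on $\Gamma$, a contradiction.

*Step 2: the position of the chords.* Call $z\in\Gamma$ a *top* if a chord joins it to some $c\in I_z$. Every chord has a top as an end.

The neighbours of a top $z$ along $\Gamma$ lie in $O_z$. Hence $c$ lies on an arc of $\Gamma$ with interior in $I_z$ and ends $p,q\in O_z$. We claim that $zp\in\Lambda$. This is clear if $p\in\{v_K,v_L\}$. Otherwise the successor of $p$ on the arc lies in $O_p\cap I_z$. By (4) this excludes $z\in I_p$, so $zp$ is outer. Likewise $zq\in\Lambda$.

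The arc and $z$ thus form a cycle $\Gamma'$ of $\Lambda$. Suppose $\Gamma'\ne\Gamma$. Then $\Gamma'$ is shorter and has even weight. Replacing the arc in $\Gamma$ by $pzq$ gives a closed walk of odd weight, no longer than $\Gamma$, that visits $z$ twice. It contains a shorter cycle of odd weight, which is impossible. So $\Gamma'=\Gamma$.

Thus, for each top $z$, all of $\Gamma$ except $z$ and its two neighbours along $\Gamma$ lies in $I_z$. In particular $r\notin\Gamma$, so $\Gamma$ has odd length, at least five. Two nonconsecutive tops would have the same set $O_z$ by (4). They would then have the same two neighbours along $\Gamma$, forcing length four. So there is one top, or there are two consecutive tops.

*Step 3: parity.* If $z$ is the only top, then $\Gamma-z$ is a path, which is even by (5). This is a contradiction.

Suppose the tops are $z$ and $p$, with $q,z,p,p'$ consecutive on $\Gamma$. Then $P:=\Gamma-\{z,p\}$ is a path from $p'$ to $q$, and
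$$P-q\subseteq I_z,\qquad P-p'\subseteq I_p.$$
Since $p'\in O_p\cap I_z$, there is a path from $p'$ to $r$ through $D_p$, and it must meet $O_z$. Let $Q$ be its initial part, up to the first vertex $s\in O_z$.

The set $D_p$ is anticomplete to $I_p\cup\{p\}$. Hence $Q\cup\{p\}$ and $Q\cup P$ are both paths between nonadjacent vertices of $O_z$, with interior in $I_z$. Both are even by (5). Therefore $Q$ and $P$ are odd, and $\Gamma$ is even, a contradiction. □

The next lemma eliminates the inner edges.

**Lemma 3.5** *Assume (H1) and (H2). Let $u_i$, $i\ne v$, be unit vectors that are orthogonal along edges. Let $Z$ be symmetric and supported on the edges meeting $U$. Put $F_i:=\sum_jZ_{ij}u_j$, and suppose $F_i=0$ for $i\in U$. Let $\varphi,\psi$ be vectors orthogonal to $u_i$ for all $i\in N(v)\setminus W$. Suppose also that*

*(i) each of $K',L'$ consists of twins, or*

*(ii) $\varphi\perp u_i$ for all $i\in N(v)$.*

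*Then*
$$\sum_{i\in K'}\langle\varphi,u_i\rangle\langle\psi,F_i\rangle=\sum_{i\in L'}\langle\varphi,F_i\rangle\langle\psi,u_i\rangle.\tag{6}$$

**Proof.** *Step 1: a congruence.* For $z\in W$, put $J_z:=I_z\setminus N(z)$. A vertex of $K$ can lie in $I_z$ only if $z\in K$, and likewise for $L$. Thus $J_z\subseteq U$. Define a column vector indexed by $V\setminus\{v\}$ by
$$\ell_z(j):=\begin{cases}\langle u_z,u_j\rangle& j\in J_z\cup\{z\},\\0&\text{otherwise.}\end{cases}$$
For $z\in N(v)\setminus W$, let $\ell_z$ be the coordinate vector of $z$. Let $T$ be the matrix with these columns.

If $j\in J_z$, the inclusion (4) is strict. Otherwise $O_j=O_z$ would consist of common neighbours of two nonadjacent vertices and would be a clique. Then $I_j\cup\{j\}$ would violate (H1). Hence $T$ is triangular with unit diagonal in a suitable order.

Put $f_i:=\langle\varphi,u_i\rangle$ and $h_i:=\langle\psi,u_i\rangle$, and define
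$$\widetilde Z:=T^TZT,\qquad \alpha:=T^{-1}f,\qquad\beta:=T^{-1}h.$$
All nonzero rows of $T-I$ are indexed by $U$, where $Zf$ and $Zh$ vanish. Therefore
$$\alpha=f,\ \beta=h\ \text{ on }N(v),\qquad \widetilde Z\alpha=Zf,\qquad\widetilde Z\beta=Zh.\tag{7}$$
In particular, $\alpha$ and $\beta$ vanish outside $W$.

*Step 2: the support of $\widetilde Z$.* Let $z\in W$. The vector $Z\ell_z$ vanishes on $D_z\cup\{z\}$, since these vertices have no neighbour in $J_z\cup\{z\}$. If $i\in I_z\cap U$, then $\ell_z(j)=\langle u_z,u_j\rangle$ for every neighbour $j$ of $i$. So $(Z\ell_z)_i=\langle u_z,F_i\rangle=0$. Thus $Z\ell_z$ is supported on $O_z\cup(I_z\cap N(v))$, and $\widetilde Z_{zz}=0$.

Let $z,w\in W$ be distinct, not both in $K'$ and not both in $L'$, with $\widetilde Z_{wz}\ne0$. Then $O_z$ meets $J_w\cup\{w\}$. This implies $z\notin D_w$. It also implies $w\notin I_z$, since otherwise $O_z\subseteq N[D_w]$ by (4). By symmetry, $w\notin D_z$ and $z\notin I_w$. So $zw$ is an outer edge.

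If $z,w$ are twins in $K'$ or in $L'$, then $J_z=J_w$, and $\widetilde Z_{wz}=(Z\ell_z)_w=0$.

*Step 3: summation.* Take the partition of Lemma 3.4. In either case (i) or (ii), $\alpha_i\widetilde Z_{ij}\beta_j=0$ whenever $i,j$ lie in the same part. Hence
$$\sum_{i\in W_0}\alpha_i(\widetilde Z\beta)_i=\sum_{i\in W_0,\ j\in W_1}\alpha_i\widetilde Z_{ij}\beta_j=\sum_{j\in W_1}\beta_j(\widetilde Z\alpha)_j.$$
By (7), this is (6). □

**Theorem 3.6** *Every graph with no even hole and no pyramid is good.*

**Proof.** Holes and pyramids have no twins, so the class is closed under blow-ups. To prove that its members are stress-free, it therefore suffices to exclude nonzero stresses (2). Take a counterexample with the fewest vertices. Every row of $Z$ is nonzero.

Chudnovsky and Seymour [3] proved that every nonempty even-hole-free graph has a vertex $v$ whose neighbourhood is a union of two cliques. Fix such a vertex. For a component $U$ of $G-N[v]$ and $a\in N(v)$, let $F_a^U:=\sum_{j\in U}Z_{aj}u_j$. The inner product of (2) at $a$ with $u_v$ gives
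$$Z_{av}=-\sum_U\langle u_v,F_a^U\rangle.$$
We show that every term vanishes, which contradicts the fact that row $v$ is nonzero. Fix $U$ and $a\in N(U)$. Work in $G[N[U]\cup\{v\}]$, keeping $Z$ only on the edges meeting $U$.

By (3), the matrix $Y:=\sum_{i\in N(U)}u_i(F^U_i)^T$ is symmetric. If $a$ is adjacent to all other vertices of $N(U)$, then $\langle u_v,F_a^U\rangle=u_a^TYu_v=u_v^TYu_a=0$.

Otherwise partition $N(U)$ into cliques $K,L$ with $a\in L$, and put $K':=K\setminus N(a)$ and $L':=\{a\}$. Lemma 2.4 and minimality give (H1).

For (H2), let $i,j\in K'$ be distinct, and take a neighbour $\rho\in U$ of $a$ as root. By (F3), $\rho$ has no neighbour in the triangle $vij$. We have $i,j\in O_v$, and $v\in O_i\cap O_j$ because $a\in D_i\cap D_j$. By Lemma 3.3, the edge $ij$ is inner. The roots $\rho$ and $a$ give the same sets $D_i,D_j$, so (R) yields (H2). Now (6), with $\varphi=u_v$ and $\psi=u_a$, gives $\langle u_v,F_a^U\rangle=0$.

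It remains to prove that $G$ is conservative. Let $v,s,t$ and a system be as in Definition 2.2. If $V_s$ or $V_t$ is zero, then $M_s=M_t=0$ by (3). Otherwise blow up all vertices except $v$, and let $K=K'$ and $L=L'$ be the cliques replacing $s$ and $t$. Edges between twins are inner, so (H2) holds.

If $D$ violates (H1), then $Z$ vanishes on the edges meeting $D$, by Lemma 2.4 and the first part of the proof. Delete such sets until (H1) holds. Then (6) says that $\varphi^TM_s\psi=\varphi^TM_t^T\psi$ for all $\varphi,\psi$. □

## 4 Constraint Nondegeneracy in the Presence of Pyramids

Let $T$ be a tree with at least two edges, properly coloured with two colours named $x$ and $y$. Add two adjacent vertices $x,y$ to the line graph of $T$. For each leaf, join its incident edge to the vertex named by its colour. The resulting graph $H(T)$ is even-hole-free [3, Sect. 4].

**Lemma 4.1** *Every graph $H(T)$ and every even-hole-free long pyramid is good.*

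**Proof.** Given a system, define
$$\mathcal M_x:=\{M\mid P_xM=0,\ MP_y=0,\ (I-P_y)M(I-P_x)=0\},$$
and let $\mathcal M_y$ be the set of transposes of these matrices. Write $\mathbb R^d=V_x\oplus V_y\oplus V_0$ orthogonally. Then $\mathcal M_x$ occupies the blocks $(y,x),(y,0),(0,x)$, and $\mathcal M_y$ occupies the transposed blocks. So $\mathcal M_x\perp\mathcal M_y$ in the trace inner product.

Let $p$ be an edge of $T$ and $\tau$ one of its ends, of colour $c$. If $\tau$ is a leaf, put $M(p,\tau):=M_{pc}$. Otherwise let $M(p,\tau)$ be the sum of $M_{pq}$ over the other edges $q$ at $\tau$. We claim that
$$M(p,\tau)\in\mathcal M_c\tag{8}$$
whenever the system is balanced at all edges of the component of $T-p$ containing $\tau$.

We use induction on that component. The claim is clear for a leaf. Otherwise, say $c=x$. For every edge $q\ne p$ at $\tau$, balance and induction give $M(q,\tau)\in\mathcal M_y$. The edges at $\tau$ have mutually orthogonal subspaces. So two distinct such edges $q,q'\ne p$ satisfy
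$$\|M_{qq'}\|^2=\langle M(q,\tau),M(q',\tau)^T\rangle=0.\tag{9}$$
Hence $M(q,\tau)=M_{qp}$, and $M(p,\tau)=\sum_{q}M(q,\tau)^T\in\mathcal M_x$. This proves (8).

Suppose the system is balanced everywhere. For $p=\tau\tau'$ we have $M(p,\tau)+M(p,\tau')=0$, and the two terms are orthogonal by (8). Both vanish, and multiplying by projections gives $M_{pj}=0$ for every neighbour $j$ of $p$. Balance at $x$ then gives $M_{xy}=0$.

Now let $v,s,t$ be as in Definition 2.2, and set $V_v=0$. By (3), $M_x\in\mathcal M_y$ and $M_y\in\mathcal M_x$. Suppose $v$ is an edge of $T$, and let $s$ be its neighbour at its end of colour $x$. Either $s=x$, or $s$ is an edge whose other end has colour $y$. In both cases $M_s\in\mathcal M_y$, by (8) in the second. Similarly $M_t\in\mathcal M_x$. If $v=x$, the same conclusions hold with $t=y$, and the case $v=y$ is symmetric. Since $M_s+M_t$ is symmetric, comparing components in $\mathcal M_y$ gives $M_s=M_t^T$.

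The three paths of an even-hole-free long pyramid have the same parity. The pyramid is therefore $H(T)-y$ for a tree with three leaves, all of colour $x$. Apply the preceding argument with $V_y=0$. □

A graph is a *clique-sum* of two induced subgraphs if it is their union and their intersection is a clique, possibly empty.

**Lemma 4.2** *A clique-sum of two good graphs is good.*

**Proof.** Let the graphs be $G_1,G_2$, meeting in $K$. If a system is balanced on $G_2-K$, then it vanishes on all edges meeting $G_2-K$, by Lemma 2.4. Hence the clique-sum is stress-free.

The same reduction proves $M_s=M_t^T$ when $s,t$ lie in a common $G_i$, since that graph then contains $v$ too. Otherwise $K=\{v\}$, and (3) on each side gives $M_s=M_t=0$. □

A *2-join* is a partition $V=X_1\cup X_2$, with disjoint nonempty sets $A_i,B_i\subseteq X_i$, such that:

- the edges between $X_1$ and $X_2$ are exactly all pairs in $A_1\times A_2$ and $B_1\times B_2$;
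- each $X_i$ contains a path from $A_i$ to $B_i$ with interior outside $A_i\cup B_i$.

In an even-hole-free graph, these paths have a fixed parity for each $i$, and the two parities differ. The *block* $G_1$ is obtained by replacing $X_2$ with a *marker path* from $a_2$ to $b_2$, and joining $a_2$ to $A_1$ and $b_2$ to $B_1$. The marker has length three or four, with the parity of the paths in $X_2$. The block $G_2$ is defined symmetrically.

**Lemma 4.3** *If an even-hole-free graph has a 2-join whose blocks are good, then it is good.*

**Proof.** We use the following extension of a system. Attach a new vertex $i'$ to $i$, let $V_{i'}$ be the range of $M_i^T$, and put $M_{ii'}:=-M_i$. This is allowed by (3). It balances $i$ and produces the sum $-M_i^T$ at $i'$.

*Step 1: replacing one side.* Suppose a system is balanced on $X_2$. Put
$$S_A:=\sum_{i\in A_1,\ j\in A_2}M_{ij},\qquad S_B:=\sum_{i\in B_1,\ j\in B_2}M_{ij}.$$
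Merge $A_1$ into the vertex $a_1$ of $G_2$ by adding subspaces and matrices, and merge $B_1$ into $b_1$. The resulting system on $X_2\cup\{a_1,b_1\}$ has sums $S_A$ at $a_1$ and $S_B$ at $b_1$. Extend it from $a_1$ along the marker until only one interior vertex remains. Since $G_2$ is conservative,
$$S_A=S_B^T\ \text{ if this marker has length four},\qquad S_A=-S_B\ \text{ if it has length three}.\tag{10}$$

Now merge $A_2,B_2$ into the vertices $a_2,b_2$ of $G_1$. The sums at these vertices are $S_A^T$ and $S_B^T$. Extend from $a_2$ along the whole marker of $G_1$. The last edge contributes $-S_A$ at $b_2$ if the length is three, and $S_A^T$ if it is four. By (10), this contribution is $-S_B^T$ in both cases.

The last interior vertex receives the range of $S_B$, which is orthogonal to $V_{b_2}$. We have thus obtained a system on $G_1$ that is balanced along the marker. It has the original matrices inside $X_1$ and the original sums at the vertices of $X_1$.

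*Step 2: the graph is stress-free.* Apply Step 1 to each side of a balanced system. All matrices inside $X_1$ and inside $X_2$ vanish. Since there is no hole of length four, one of $A_1,A_2$ is a clique, say $A_2$. Then $M_{ij}=M_iP_j=0$ for $i\in A_1$ and $j\in A_2$. The same argument applies to $B_1,B_2$.

*Step 3: the graph is conservative.* We may assume $v\in X_1$. If $s,t\in X_1$, apply Step 1 and the fact that $G_1$ is conservative.

Otherwise we may assume $v\in A_1$ and $s\in A_2$. If $t\in A_2$ as well, then $A_1$ is a clique, so $A_1=\{v\}$ has no path to $B_1$ in $X_1$. Hence $A_2=\{s\}$ and $t\in X_1$.

Put $F:=\sum_{j\in X_2}M_{sj}$. In $G_2$, obtain $a_1$ by extension from $s$ instead of by merging. This gives (10) with $S_A:=-F^T$. In $G_1$, take $a_2=s$, assign $F$ to the first marker edge, and continue as in Step 1. The sums $M_s,M_t$ are unchanged, and all other vertices are balanced. Since $G_1$ is conservative, $M_s=M_t^T$. □

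We need two known results. Call a 2-join *non-path* if neither $X_i$ is just a path as in the definition.

**Theorem 4.4** *Let $G$ be a connected even-hole-free graph with no star cutset.*

*(a) [5] $G$ is a clique, a hole, a long pyramid or a graph $H(T)$, or it has a non-path 2-join.*

*(b) [14, Sects. 3–4] The blocks of a non-path 2-join of $G$ are even-hole-free and have no star cutset.*

In [5], the graphs of the fourth kind are called nontrivial basic graphs. Each consists of the line graph of a tree and two adjacent vertices, with every leaf edge joined to exactly one of the two. Oddness of the holes forces this assignment to follow the 2-colouring of the tree, so the graph is $H(T)$.

Let $\mathcal D$ be the smallest class of even-hole-free graphs that

- contains those with no pyramid and those with no star cutset;
- is closed under clique-sums;
- contains every even-hole-free graph that has a 2-join with both blocks in $\mathcal D$.

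**Theorem 4.5** *If $G$ is a blow-up of a graph in $\mathcal D$, then constraint nondegeneracy holds at every $X\in\mathcal C_G$.*

**Proof.** We first show that an even-hole-free graph with no star cutset is good. By Lemma 4.2 we may assume it is connected. We use induction on the dimension of its cycle space. Theorem 3.6 and Lemma 4.1 cover the four kinds of graphs listed in Theorem 4.4(a).

Otherwise the graph has a non-path 2-join, and it is 2-connected. Up to the length of its marker, each block is a proper induced subgraph, so it has a smaller cycle space. By Theorem 4.4(b) and induction, both blocks are good. Lemma 4.3 completes the induction.

Theorem 3.6 and Lemmas 4.2 and 4.3 now show that every graph in $\mathcal D$ is good. Apply Lemma 2.3. □

Together with Proposition 2.1, this gives the characterization.

**Theorem 4.6** *Suppose $G$ has no star cutset or has no pyramid. Then the following are equivalent.*

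*(i) $G$ has no even hole.*

*(ii) Constraint nondegeneracy holds at every $X\in\mathcal C_G$.*

*(iii) For every blow-up $G'$ of $G$, constraint nondegeneracy holds at every $X\in\mathcal C_{G'}$.*

Equation (9) used positivity of the inner product. The next example shows that positivity is needed.

**Example 4.7** Join two vertices $s,t$ by three paths $s\,c_k\,m_k\,d_k\,t$, $k=1,2,3$. Add the edges $c_1c_3$, $d_2d_3$ and $d_1c_2$. This is a graph $H(T)$, with $x=d_1$ and $y=c_2$. Replace each of the six vertices $j\in\{c_k,d_k\}$ by two twins $j',j''$. Theorem 4.5 applies to the resulting graph on 17 vertices.

Choose pairwise independent $g_1,g_2,g_3\in\mathbb R^2$ with sum zero, and write $g_j:=g_k$ for $j\in\{c_k,d_k\}$. The three added edges match each such $j$ with a partner $\bar j$. Choose $w_j$ with $w_j^Tg_j=1$ and $w_j^Tg_{\bar j}=0$. Equip $\mathbb C\oplus\mathbb C^2\oplus\mathbb C^2$ with the bilinear form
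$$\langle(\lambda,g,w),(\lambda',g',w')\rangle:=\lambda\lambda'+w^Tg'+g^Tw'.$$
Assign $(1,0,0)$ to $s,t,m_1,m_2,m_3$, and put
$$u_{j'}:=\tfrac1{\sqrt2}(0,g_j,w_j),\qquad u_{j''}:=\tfrac{\mathrm i}{\sqrt2}(0,g_j,-w_j).$$
The Gram matrix $X$ is complex symmetric, has unit diagonal, and vanishes on the edges.

Give the edges of each of the three paths the signs $+,-,+,-$. For such an edge $pj$ with sign $\varepsilon$, where $j$ is the duplicated end, put $Z_{pj'}:=\varepsilon$ and $Z_{pj''}:=-\mathrm i\varepsilon$. Extend $Z$ symmetrically, with zeros elsewhere. Since $u_{j'}-\mathrm iu_{j''}=\sqrt2\,(0,g_j,0)$, equation (2) holds and $XZ=0$.

Thus the identity data lie in the matrix completion discriminant of [11], although all their real positive semidefinite completions are nondegenerate.

**Remark 4.8** The proof of [10, Thm. 3.6] uses the identity data to produce a degenerate completion from an arbitrary hole. Theorem 4.6 shows that this choice cannot work when $G$ is an odd hole. The statement of that theorem is nevertheless correct. Place the $k$ vertices of a hole at the vertices of a regular $k$-gon on the unit circle, and give all other vertices new orthogonal unit vectors. The resulting data are positive definite on every clique. On the hole, let $Z$ be its adjacency matrix minus $2\cos(2\pi/k)I$, and let $Z$ vanish elsewhere. Then $XZ=0$.

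## 5 Stability Implications

Consider the nearest correlation matrix problem with prescribed zeros,
$$\min\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad X\in\mathcal C_G.\tag{11}$$

**Corollary 5.1** *Let $G$ be a blow-up of a graph in $\mathcal D$.*

*(i) For every symmetric $C$, problem (11) has a unique KKT point, and this point is strongly regular.*

*(ii) There is $\varepsilon>0$ such that, for all data within $\varepsilon$ of the identity data, every positive semidefinite completion is nondegenerate.*

*(iii) For every $d$, the set $\{Y\in\mathbb R^{n\times d}\mid YY^T\in\mathcal C_G\}$ is empty or is a smooth manifold of dimension $n(d-1)-|E|$.*

*For any graph with an even hole, (i) and (ii) fail.*

**Proof.** (i) We argue as in [10, Sect. 4]. The identity is a Slater point. Strong convexity gives a unique solution and the strong second-order sufficient condition. Theorem 4.5 gives nondegeneracy, and hence a unique multiplier. These two conditions imply strong regularity by [13, Thm. 4.1].

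(ii) Otherwise there are completions $X_k$ of data tending to the identity data, and matrices $Z_k$ of norm one, supported on the diagonal and $E$, with $X_kZ_k=0$. Both sequences are bounded. A limit point contradicts Theorem 4.5.

(iii) A linear dependence among the gradients of the $n+|E|$ constraints is a matrix $Z$, supported on the diagonal and $E$, with $ZY=0$. It vanishes by Theorem 4.5.

Finally, suppose $G$ has an even hole, and take $X,Z$ from Proposition 2.1. They show that (ii) fails. Let $\Pi$ be the projection onto $\ker X$, and put $C:=X-\Pi$. For all small $t$,
$$X-C=-tZ+(\Pi+tZ),\qquad \Pi+tZ\succeq0,\qquad X(\Pi+tZ)=0.$$
These are the KKT conditions for (11), so the multiplier is not unique. □

The independence of the gradients in (iii) is the regularity assumption used to analyse low-rank factorization methods in [2].

## 6 Conclusion

For arbitrary data, every hole obstructs constraint nondegeneracy. For prescribed zeros, we showed that even holes are the only obstruction among graphs with no star cutset and among graphs with no pyramid. A conservation law carries nondegeneracy further, to all blow-ups of graphs in $\mathcal D$.

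We conjecture that every even-hole-free graph is stress-free. Our proof does not cover graphs in which pyramids and star cutsets cannot be separated by clique-sums and 2-joins. By Example 4.7, any proof of the conjecture must use an argument that fails for complex completions.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming 77 (1997), pp. 111–128.

[2] N. Boumal, V. Voroninski, and A.S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math. 73 (2020), pp. 581–608.

[3] M. Chudnovsky and P. Seymour, *Even-hole-free graphs still have bisimplicial vertices*, J. Combin. Theory Ser. B 161 (2023), pp. 331–381.

[4] M. Chudnovsky, S. Thomassé, N. Trotignon, and K. Vušković, *Maximum independent sets in (pyramid, even hole)-free graphs*, arXiv:1912.11246, 2019.

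[5] M.V.G. da Silva and K. Vušković, *Decomposition of even-hole-free graphs with star cutsets and 2-joins*, J. Combin. Theory Ser. B 103 (2013), pp. 144–183.

[6] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984), pp. 109–124.

[7] G. Kapon, *Singularity properties of graph varieties*, arXiv:1905.05847, 2019.

[8] M. Laurent and A. Varvitsiotis, *Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property*, Linear Algebra Appl. 452 (2014), pp. 292–317.

[9] J.C.-H. Lin, *Using a new zero forcing process to guarantee the Strong Arnold Property*, Linear Algebra Appl. 507 (2016), pp. 229–250.

[10] H.-D. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra Appl. 430 (2009), pp. 1151–1164.

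[11] Y. Sekiguchi and S. Tanigawa, *Matrix completion discriminants*, arXiv:2610.21341, 2026.

[12] N.L.D. Sintiari and N. Trotignon, *(Theta, triangle)-free and (even hole, $K_4$)-free graphs. Part 1: Layered wheels*, J. Graph Theory 97 (2021), pp. 475–509.

[13] D.F. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res. 31 (2006), pp. 761–776.

[14] N. Trotignon and K. Vušković, *Combinatorial optimization with 2-joins*, J. Combin. Theory Ser. B 102 (2012), pp. 153–185.
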